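# Decision Regions With Many Components in the Two-Armed Bandit With Delayed Responses

Claude

*Autonomous unpublished manuscript*

## Summary

Patients are assigned one at a time either to an arm with geometric lifetimes of unknown parameter or to an arm with known mean $\kappa$. Lifetimes are observed as they unfold. Eick proved that a single surface separates the two decision regions when each discount factor is at least the sum of the later ones. He conjectured a similar result for all nonincreasing discount sequences.

I show that not even a bounded number of surfaces will do. Under uniform discounting, for any positive number of patients initially under observation, suitable horizons and two-point priors give decision regions with arbitrarily many connected components. With one such patient and a three-point prior, the optimal arm can change on the order of $n$ times as $\kappa$ increases, where $n$ is the horizon. Under geometric discounting with any fixed factor in $[0.95,1)$, again with one such patient, three-point priors give arbitrarily many changes in $\kappa$. For these factors, increasing the continuous success parameter can also make the unknown arm cease to be optimal.

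## 1. Introduction

### 1.1. The Bandit With Delayed Responses

The model is that of Eick (1985, 1988a). At each time $t=0,1,\dots$ one patient receives arm x or arm y. Period $t$ runs from time $t$ to time $t+1$. Given $\theta$, each living patient on x survives each period independently with probability $\theta$, so the mean lifetime is $R(\theta)=\theta/(1-\theta)$. A period survived is a *success*. The mean lifetime on y is a known number $\kappa$.

The living patients on x form the *information bank*, whose initial size is $p$. The prior of $\theta$ is $\mu$, a distribution on $(0,1)$. The distribution proportional to $\theta^s(1-\theta)^f\mu$ is written $(s,f)\mu$. As in Eick's work, $s$ and $f$ are real parameters.

The lifetime of the patient treated at time $t$ has weight $\alpha_{t+1}$, and the expected weighted total is to be maximized. The sequence $A=(\alpha_1,\alpha_2,\dots)$ is *uniform with horizon $n$* if it consists of $n$ ones followed by zeros. It is *geometric* if $\alpha_{t+1}=\alpha^t$ with $\alpha<1$. Let $\Delta((s,f)\mu,p;\kappa;A)$ be the best worth of a strategy beginning with x minus the best worth of one beginning with y.

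Theorem 3.1 of Eick (1985) states that if
$$\alpha_j\ge\sum_{i>j}\alpha_i\quad\text{for all }j,\tag{1.1}$$
then $\Delta$ is nondecreasing in $s$ and nonincreasing in $f$ and $\kappa$. Each arm is then optimal on a connected region of $(s,f,\kappa)$-space. Condition (1.1) covers uniform discounting only for $n\le2$ and geometric discounting only for $\alpha\le1/2$. Eick conjectured a similar result for every nonincreasing $A$.

Related results point in the same direction. With immediate responses, a single break-even value of $\kappa$ exists under both kinds of discounting (Bradt, Johnson, and Karlin, 1956; Berry and Fristedt, 1985). With delayed responses and geometric discounting, Eick (1988b) obtains such a value when $\alpha<1/2$ or $p=0$. Caro and Yoo (2010) obtain one for random delays under which responses cannot overtake each other. Their assumption does not hold here, since the delay is the lifetime itself.

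### 1.2. Summary of Results

Say that a function *alternates $m$ times* if it takes nonzero values of alternating sign at $m+1$ increasing arguments. Under (1.1), $\Delta$ alternates at most once in each variable.

Theorem 3.1 is the main result. For every $p\ge1$ it gives two-point priors and uniform horizons for which both decision regions have arbitrarily many components. Theorem 3.2 takes $p=1$ and three-point priors, and gives a number of alternations in $\kappa$ that is linear in the horizon.

Theorems 3.3 and 3.4 concern geometric discounting with $p\ge1$ and $\alpha$ close enough to one, where $\alpha\ge0.95$ suffices if $p=1$. The first gives arbitrarily many alternations in $\kappa$ with $\alpha$ held fixed. The second shows that there need be no threshold in $s$.

The components come from arithmetic. A bank that grows by one patient per period accumulates a sum of consecutive integers as its number of successes. Section 2 shows that, for suitable priors, the leading corners of $\Delta$ correspond to the ways of writing two neighboring integers $M-1$ and $M$ as such sums. The two integers contribute with opposite signs. I control these representations through their classical correspondence with odd divisors, usually credited to Sylvester.

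## 2. The Δ-Function

### 2.1. Δ as a Difference of Losses

Throughout, $p\ge1$ and $A$ is uniform or geometric. It suffices to consider nonrandomized strategies. Put $u_t=1$ if x is selected at time $t$, and $u_t=0$ otherwise. For a finite signed measure $\nu$ on $[0,1]$, the *loss* of a strategy is
$$\sum_t\alpha_{t+1}\Big\{\int P_\theta(u_t=0)\,d\nu^++\int P_\theta(u_t=1)\,d\nu^-\Big\}.$$
Let $\Delta(\nu)$ be the least loss when beginning with y minus the least loss when beginning with x. Then $\Delta((s,f)\mu,p;\kappa;A)$ is a positive multiple of $\Delta(\nu)$ for
$$d\nu=\{R(\theta)-\kappa\}\,\theta^s(1-\theta)^f\,d\mu.\tag{2.1}$$

Two facts will be used repeatedly.

**(F1)** *For measures with finitely many atoms, $\Delta(\nu)$ is continuous in the positions and weights of the atoms.* At most $(p+t)^2$ patient-periods are observed by time $t$. Hence $E_\theta\sum_t\alpha_{t+1}u_t$ is bounded and Lipschitz in $\theta$, uniformly over strategies. In particular, atoms at 0 or 1 can be moved into $(0,1)$ without disturbing finitely many strict inequalities.

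**(F2)** *Arm x is optimal whenever its posterior mean lifetime is at least $\kappa$.* After selecting x, one can ignore that patient and imitate any strategy that began with y. See Theorem 2.3 of Eick (1985) and the remark following it.

### 2.2. Selections Before the First Death

In this subsection the weights are $\alpha^t$ for all $t\ge0$, and $\alpha=1$ is allowed as an auxiliary case.

A *schedule* $u=(u_0,u_1,\dots)$ lists the selections to be made as long as nobody dies. It determines the bank size $k_t$ and the number of successes $S_t$:
$$k_0=p,\quad S_0=0,\quad k_{t+1}=k_t+u_t,\quad S_{t+1}=S_t+k_{t+1}.$$
Let $\nu=w\delta_1-\zeta$, where $w>0$ and $\zeta$ is a positive measure with finite support in $(0,1)$. After a death, selecting y forever incurs no loss. The problem is therefore to minimize
$$L(u)=\sum_t\alpha^t\Big\{w(1-u_t)+u_t\int\theta^{S_t}d\zeta\Big\}.$$
The minimum is attained, by compactness and lower semicontinuity. Two schedules play a special role:
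$$u^x=(\mathrm{x\,y\,x\,x\,x}\cdots),\qquad u^y=(\mathrm{y\,x\,x\,x\,x}\cdots).$$

Write $T_k=k(k+1)/2$. For $k\ge1$ and $0<\theta<1$, define
$$F_k(\theta)=\sum_{t\ge0}\alpha^t\theta^{kt+T_t},\qquad B_k(\theta)=(1-\alpha\theta^k)F_k(\theta).$$
Then $F_k=1+\alpha\theta^{k+1}F_{k+1}$ and $0<B_k<1$. For fixed $\theta$,
$$1-B_k(\theta)\sim\alpha(1-\theta)\theta^k\quad\text{as }k\to\infty.\tag{2.2}$$
Also define
$$D=B_p-\alpha\theta^{p+1}B_{p+1}=1-\alpha\theta^p-\alpha^2(1-\theta)\theta^{2p+1}F_{p+1},$$
$$G_k=B_k-\theta^{k+1}B_{k+1}=1-\alpha\theta^k-\theta^{k+1}F_{k+1}\{1-\alpha+\alpha\theta^k(\alpha-\theta)\}.$$

Here $D(\theta)$ is the expected discounted number of selections of x before the first death under $u^x$, minus that under $u^y$. It can be negative, because starting sooner tends to reveal a death sooner.

**Lemma 2.1.** *Let $e(k,S)=w-\int\theta^SB_k\,d\zeta$. Suppose that*
$$e(p+1,p+1)<0,\quad e(k,S)>0\ \text{ for every other pair reachable at a time }t\ge1.\tag{2.3}$$
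*Then $u^x$ and $u^y$ are the unique best schedules beginning with x and with y, respectively. Moreover,*
$$L(u^y)-L(u^x)=e(p,0)-\alpha e(p+1,p+1)=(1-\alpha)w-\int D\,d\zeta.\tag{2.4}$$

**Proof.** I use the usual telescoping argument of dynamic programming. Let $u^{(t)}$ follow $u$ before time $t$ and select x from then on. The difference $L(u^{(t+1)})-L(u^{(t)})$ is zero if $u_t=1$, and is $\alpha^te(k_t,S_t)$ if $u_t=0$. Since $S_t\ge t$, we have $L(u^{(t)})\to L(u)$. Hence
$$L(u)=L(\mathrm{x\,x\,x}\cdots)+\sum_{t:\,u_t=0}\alpha^te(k_t,S_t).$$
The pair $(p+1,p+1)$ occurs only at time 1, after an initial x. The assertions follow. □

**Lemma 2.2.** *Suppose $0<c<1$, $c\le\alpha$, $D(c)\le0$ and $G_{p+1}(c)>0$. Put $z_0=1/\{c^{p+1}B_{p+1}(c)\}$. There is $z_1>z_0$ such that (2.3) holds for $\nu=\delta_1-z\delta_c$ whenever $z_0<z<z_1$.*

**Proof.** It suffices to bound $c^SB_k(c)$ by a constant less than $1/z_0$ on the reachable pairs other than $(p+1,p+1)$.

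If $k=p$, then $S\ge p$, and $D(c)\le0$ gives the bound $c^p/z_0$. If $k=p+1$, then $S\ge2p+1$, which gives the same bound.

If $k\ge p+2$, then $S\ge T_k-T_p$. Since $c\le\alpha$, the second formula for $G_k(c)$ is strictly increasing in $k$. Thus $c^{T_k-T_p}B_k(c)$ is strictly decreasing for $k\ge p+1$, and its value at $k=p+2$ is a suitable bound. □

**Lemma 2.3.**

(a) *For $\alpha=1$, the function $D$ has a unique zero $c_p$ in $(0,1)$. This zero is simple, and Lemma 2.2 applies with $c=c_p$.*

(b) *There are $c$ and $\bar\alpha_p<1$ such that, for $\bar\alpha_p\le\alpha<1$, Lemma 2.2 applies, $D(c)<0$, and for every $z>z_0$ the number $h=-zD(c)$ satisfies*
$$(1-\alpha)^2<h\{(p+1)\log(1/c)-(1-\alpha)\}.\tag{2.5}$$
*One may take $\bar\alpha_1=0.95$.*

**Proof.** When $\alpha=1$,
$$D=G_p=(1-\theta)\theta^p\{\theta^{-1}+\dots+\theta^{-p}-\theta^{p+1}F_{p+1}\}.$$
The expression in braces has negative derivative and falls from $+\infty$ to $-\infty$. At its zero, $G_{p+1}>G_p=0$. This proves (a).

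For (b), fix $c$ slightly above $c_p$ and use continuity as $\alpha\uparrow1$. Since $z_0>1$, we have $h>-D(c)$, which stays bounded away from zero.

For $p=1$, take $c=0.9$ and $\alpha\ge0.95$. Then
$$D(c)=1-\alpha c-(1-c)\sum_{t\ge2}\alpha^tc^{T_t}$$
is decreasing in $\alpha$. At $\alpha=0.95$ the terms $t=2,\dots,7$ of the sum total more than $1.67$, so $D(c)<-0.022$. Next, $F_3(c)\le1+c^4/(1-c^5)<2.603$, and so
$$G_2(c)\ge0.19-(0.729)(2.603)(0.1)>0.$$
Finally, $z_0>c^{-2}>1.2$, so $h>0.026$. The right side of (2.5) exceeds $0.004$, and the left side is at most $0.0025$. □

### 2.3. Selections After One Death

Fix $c\in(0,1)$ and $\alpha\le1$, and evaluate $B_k$ and $F_k$ at $c$. Let $J_k(z)$ be the least loss for $\delta_1-z\delta_c$ when the initial bank has size $k\ge1$. By (2.2), there is $k_0$ such that
$$c<B_k<B_{k+1}\quad\text{for all }k\ge k_0.$$

**Lemma 2.4.**

(a) *For $k\ge k_0$,*
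$$J_k(z)=\sum_{j\ge0}\alpha^j\min(1,zc^{kj}B_k).$$

(b) *There is $Z$ such that $J_k(z)=1+\alpha J_k(zc^k)$ for all $k\ge1$ and $z\ge Z$.*

(c) *If $\alpha=1$, each $J_k$ is concave and piecewise affine with integer intercepts. There is $\varepsilon>0$ such that $\xi\mapsto J_k(\xi c^i)$ is affine on $[1,1+\varepsilon]$ for every $k<k_0$ and every integer $i$.*

**Proof.** (a) Denote the series by $\hat J_k(z)$. Selecting y for $j$ periods and x thereafter has loss
$$\sum_{i<j}\alpha^i+\sum_{i\ge j}\alpha^izc^{ki}B_k.$$
The best $j$ gives $\hat J_k(z)$, so $J_k\le\hat J_k$.

Clearly $\hat J_k(z)\le1+\alpha\hat J_k(zc^k)$. Also $c^{kj}B_k\ge c^{(k+1)j}B_{k+1}$ for $j\ge1$, so termwise comparison gives
$$\hat J_k(z)-\alpha\hat J_{k+1}(zc^{k+1})\le z(F_k-\alpha c^{k+1}F_{k+1})=z.$$
Iterate these two inequalities along any schedule. The remainder after $t$ steps is at most $zc^{S_t}F_1$, which tends to zero. Thus $\hat J_k\le J_k$.

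(b) Beginning with x loses at least $z$. Waiting until $zc^{S_t}\le1$ and then selecting x forever loses $O(\log z)$, uniformly in $k$.

(c) Grouping schedules by their number $j$ of selections of y gives $J_k(z)=\min_j(j+zC_j)$ for certain constants $C_j\ge0$. Since $J_k(z)\le zF_k$, only finitely many $j$ matter on a bounded interval. By (b), the corners of $J_k$ therefore lie in finitely many orbits of $z\mapsto cz$. These orbits miss some interval $(1,1+\varepsilon)$. □

### 2.4. An Expansion for Δ

Fix $\alpha$ and $c$ satisfying Lemma 2.2, and fix $z_*\in(z_0,z_1)$. Choose $K>\max(k_0,p,4)$ so large that $z_*/B_K<z_1$. If $\alpha=1$, require also that $1/B_K<1+\varepsilon$. Put $I=[1,1/B_K]$.

For a large integer $M$ and $\xi\in I$, let
$$\eta=z_*(1-c)c^{M-T_{p-1}},\qquad \nu_\xi=\delta_{1-\eta}-z_*\xi\,\delta_{c'}.$$
I consider two cases as $M\to\infty$.

- **Geometric case:** $\alpha<1$ and $c'=c$.
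- **Uniform case:** $\alpha=1$, the horizon satisfies $n/M\to(p+1)/p^2$, and $c'=c+O(M\eta)$.

Let $\gamma_2=\sum_{j\ge2}\alpha_j$, and define
$$\Psi_k(\xi)=(k+1)\alpha^{k-p+2}\{J_k(\xi c^{T_k+k-M})-J_k(\xi c^{T_k+k+1-M})\}.$$

**Theorem 2.5.** *Uniformly for $\xi\in I$,*
$$\begin{aligned}\Delta(\nu_\xi)={}&1-\alpha(1-\eta)^{p+1}-z_*\xi D(c')\\&+\eta\Big\{p\gamma_2-(p+1)\alpha J_p(\xi c^{T_p-M})+\sum_{k\ge p}\Psi_k(\xi)+E\Big\},\end{aligned}\tag{2.6}$$
*where $E=O(\alpha^{M/p})$ in the geometric case and $E=O(\eta^{1/(2p)})$ in the uniform case.*

**Proof.** By (F2), x is optimal along the history without deaths from some time on, and this time does not depend on $M$ or $\xi$. Only finitely many schedules need be compared.

Selecting y forever after the first death loses at most $\eta\sum_t\alpha_{t+1}(p+t)^2$ from that point, and this tends to zero. So the least loss of a strategy with schedule $u$ tends, uniformly in $\xi$, to $L(u)$ for $\delta_1-z_*\xi\delta_c$. By Lemmas 2.1 and 2.2, the two best schedules are $u^x$ and $u^y$ for large $M$. Their losses before the first death give the first line of (2.6). In the uniform case there is a truncation error $O(c^{n^2/2})$.

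It remains to evaluate the least losses after the first death. In the uniform case these are $O(\eta n^3)$. Replacing $c'$ by $c$ multiplies the probability of each history by $1+O(n^2M\eta)$, and so changes these losses by $O(\eta^2M^6)$. I make this replacement.

Next modify the probabilities under $\theta=1-\eta$. Give weight $\eta$ to each history with exactly one death, where a history records which patient died. Give weight zero to histories with more deaths. For any strategy, the total change at time $t$ is at most $2\eta^2(p+t)^4$. Losses therefore change by $O(\eta^2)$ in the geometric case and by $O(\eta^2n^5)$ in the uniform case. All these errors can be absorbed in $E$, using $c\le\alpha$ in the geometric case.

In the modified problem nothing is lost after two deaths. Suppose the first death is a single death in period $t$, leaving $k\ge1$ survivors and $S$ successes. Any of $k+1$ patients may be the one who died. If the horizon is ignored, the least subsequent loss on this event is
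$$(k+1)\,\alpha^{t+1}\,\eta\,J_k(\xi c^{S+T_{p-1}-M}).\tag{2.7}$$

For $t\ge1$, both schedules have $k=p+t-1$. Under $u^y$ we have $S=T_k+k-T_{p-1}$, and under $u^x$ the count is one larger. This gives $\Psi_k$. For $t=0$ under $u^x$ we have $k=S=p$, which gives the term in $J_p$.

In all these cases $k\ge p$, so at least $pn$ successes have occurred by time $n$. Extending a finite schedule by x forever shows that ignoring the horizon causes a total error
$$O(n^2c^{pn})=\eta^{1+1/p+o(1)}.$$
The terms (2.7) with $t\ge n$ are smaller still, since $J_k(z)\le zF_1$.

Finally consider a single death in period 0 under $u^y$, which leaves $p-1$ survivors. Selecting y forever loses $p\eta\gamma_2$.

In the uniform case, a first selection of x would lose at least a constant times $c^{(p-1)n}=\eta^{1-1/p^2+o(1)}$. This exceeds $p\eta\gamma_2$, so y forever is best.

In the geometric case with $p=1$, the bank is empty. A first selection of x at time $t$ loses a constant times $\alpha^t$ and can save only $O(\eta\alpha^t)$, so again y forever is best. In the geometric case with $p\ge2$, (2.7) and Lemma 2.4(b) give the loss $p\eta\gamma_2+O(\eta\alpha^{M/(p-1)})$. □

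The next lemma locates the corners. Define
$$a_k(M)=\begin{cases}(k+1)\alpha^{k-p+1+j}&\text{if }M=T_k+kj\text{ for an integer }j\ge1,\\0&\text{otherwise.}\end{cases}$$
If $a_k(M)\ne0$, then $k\mid2M$ and $k<\sqrt{2M}$. If $k$ is odd and $T_k<M$, then $a_k(M)\ne0$ exactly when $k\mid M$.

**Lemma 2.6.** *For $k\ge K$ and $\xi\in I$,*
$$\Psi_k(\xi)=\ell_k(\xi)+\{a_k(M-1)-a_k(M)\}(1-\xi B_k)^+,$$
*where $\ell_k$ is affine. If $\alpha<1$, the absolute values of the coefficients of all the $\ell_k$ have sum $O(1)$. If $\alpha=1$, the intercept of $\ell_k$ is $a_k(M)$, and the absolute slopes have sum $O(M)$.*

**Proof.** By Lemma 2.4(a), the first of the two terms in $\Psi_k$ is
$$(k+1)\sum_{j\ge1}\alpha^{k-p+1+j}\min(1,\xi B_kc^{T_k+kj-M}).$$
The second is the same with $M-1$ in place of $M$.

On $I$ we have $c<\xi B_k<1/c$. The minimum therefore equals 1 when the exponent of $c$ is negative, is proportional to $\xi$ when the exponent is positive, and equals $1-(1-\xi B_k)^+$ when it is zero. This gives the formula and the intercept.

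For $\alpha<1$ the coefficients of $\ell_k$ are $O(k\alpha^k)$. For $\alpha=1$ its slope is $O(kc^{\max(0,T_k-M)})$. Summing over $k$ finishes the proof. □

## 3. Lower Bound Theorems

### 3.1. Uniform Discounting

**Theorem 3.1.** *Fix $p\ge1$. There is $C>0$ such that, for infinitely many $n$, some two-point prior has the following property under uniform discounting with horizon $n$. In $(s,f,\kappa)$-space, each of the sets $\{\Delta\ge0\}$, $\{\Delta\le0\}$ and $\{\Delta=0\}$ has at least*
$$C\log n/(\log\log n)^2$$
*connected components. Moreover, $\Delta$ alternates at least this many times along every line parallel to a coordinate axis through a point whose $\kappa$ lies strictly between the two possible mean lifetimes on x.*

**Remark.** The proof uses three standard facts from Hardy and Wright (1979). The number of primes up to $Q$ is asymptotic to $Q/\log Q$. The logarithm of their product is asymptotic to $Q$. The number of divisors of $M$ is $M^{o(1)}$.

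**Proof.** Take $\alpha=1$ and $c=c_p$ in Section 2.4. I choose $M$ to place the corners, $n$ to set the slope, and $c'$ to set the level.

*Choice of $M$.* For large $Q$, greedy selection gives primes $Q<k_1<\dots<k_m\le2Q$ such that
$$c^{k_{i+1}-k_i}\le Q^{-2},\qquad m\ge C'Q/(\log Q)^2,$$
with $C'>0$ independent of $Q$. Impose the following congruences:

- $M\equiv0\pmod{k_i}$ for odd $i$;
- $M\equiv1\pmod{k_i}$ for even $i$;
- $M\equiv2$ modulo 4 and modulo every other odd prime up to $2Q$.

By the Chinese remainder theorem, there is a solution between the product of these moduli and twice that product. Thus $\log M\sim2Q$.

The only divisors of $2M$ or $2(M-1)$ in $[K,2Q]$ are the $k_i$. Hence, for $k$ in this range, $a_k(M-1)-a_k(M)$ equals $(-1)^i(k_i+1)$ if $k=k_i$ and is zero otherwise.

*Choice of $n$.* Every $J_k$ in (2.6) with $k<K$ is affine on $I$. This follows from Lemma 2.4(c) for $k<k_0$, and from Lemma 2.4(a) and $c<B_k<B_K$ for the other $k$. By parts (b) and (c) of that lemma, its intercept is an integer $M/k+O(1)$ and its slope in $\xi$ is $O(1)$. The divisor bound gives $\sum_k a_k(M)=o(M)$.

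Put $\omega=1/\xi$. For $B_K\le\omega\le B_{k_m}$, the right side of (2.6) divided by $\eta\xi$ is therefore $\Lambda(\omega)+O(\eta^{1/(2p)})$, where
$$\Lambda(\omega)=\sigma_M-\frac{z_*D(c')}{\eta}+(pn-N_M)\omega+\sum_{i=1}^m(-1)^i(k_i+1)(\omega-B_{k_i})^+.\tag{3.1}$$
Here $\sigma_M=O(M)$, and $N_M=(p+1)M/p+o(M)$ is an integer. Neither depends on $n$ or $c'$.

Take $n=\lceil N_M/p\rceil$. Then $0\le pn-N_M<p$ and $n/M\to(p+1)/p^2$.

*Choice of $c'$.* Since $c$ is a simple zero of $D$, there is $c'=c+O(M\eta)$ for which $\Lambda(B_{k_m})=0$. With these choices Theorem 2.5 applies.

*Signs.* The slope of $\Lambda$ on $[B_{k_i},B_{k_{i+1}}]$ is
$$r_i=pn-N_M+\sum_{l\le i}(-1)^l(k_l+1).$$
For large $Q$ it has sign $(-1)^i$, and $1\le|r_i|\le3Q$. For $i<m$,
$$\Lambda(B_{k_i})=-\sum_{l=i}^{m-1}r_l(B_{k_{l+1}}-B_{k_l}).$$
The terms with $l>i$ total at most $3Q(1-B_{k_{i+1}})$ in absolute value. By (2.2),
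$$1-B_{k_{i+1}}\le2Q^{-2}(1-B_{k_i}).$$
So $\Lambda(B_{k_i})$ has sign $(-1)^{i+1}$ and absolute value at least $(1-B_{k_i})/2$. This is at least a constant times $c^{2Q}$, which dominates $\eta^{1/(2p)}$ because $M/Q\to\infty$. Consequently, with $b=1-\eta$, the function $z\mapsto\Delta(\delta_b-z\delta_{c'})$ alternates $m-2$ times.

*Components.* Let $\mu$ give equal mass to $c'$ and $b$. For $R(c')<\kappa<R(b)$, the measure (2.1) is a positive multiple of $\delta_b-z\delta_{c'}$, where
$$z=\frac{\kappa-R(c')}{R(b)-\kappa}\Big(\frac{c'}b\Big)^s\Big(\frac{1-c'}{1-b}\Big)^f.$$
In each variable separately, $z$ is strictly monotone and takes every positive value. This proves the assertion about lines.

Extend $z$ continuously to all $\kappa$ by giving it the values $0$ and $\infty$. A connected set has an interval as its image under $z$. So each of the three sets in the theorem has at least $\lfloor(m-1)/2\rfloor$ components. Since $\log n\sim2Q$, the bound follows. □

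With a third atom, the number of alternations in $\kappa$ can be much larger.

**Theorem 3.2.** *There is $C>0$ such that, for $p=1$ and every sufficiently large uniform horizon $n$, some three-point prior makes $\Delta(\mu,1;\kappa;A)$ alternate at least $Cn$ times in $\kappa$.*

**Proof.** Begin with the auxiliary case $\alpha=1$ of Section 2.2. For small $\lambda>0$, put
$$d=1-\lambda,\qquad v=16d/21,\qquad \nu=\delta_1-v\delta_{1/2}-z\delta_d,\qquad\beta=z\lambda.$$
Let $J(z)$ be the least loss for $\delta_1-z\delta_d$ with initial bank size 3. Let $g(z)=J(z)-J(zd)$.

*The function $g$ oscillates.* In an optimal schedule for $J(z)$, let $P$ be the part of the loss due to selections of x. Prefixing a y cannot help, so $P\le1/(1-d^3)$. Using at $z$ the schedule that is optimal at $zd$ gives
$$g(z)\le\frac{\lambda}{d(1-d^3)}=\frac13+O(\lambda)\quad\text{for all }z.\tag{3.2}$$

Suppose $\beta\ge0.09$ and an optimal schedule begins with x. Four initial x's would lose $(4-o(1))z$, more than the bound on $P$. So the initial run has length at most three. Exchange its last x with the following y. That selection then loses at least $(3-o(1))\beta$ less. Each later success count falls by one, which adds at most $(P-z)\lambda/d\le1/3-\beta+o(1)$. Since $4\beta\ge0.36$, the exchange is a strict improvement, a contradiction. Hence
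$$J(z)=1+J(zd^3)\quad\text{for }\beta\ge0.09.\tag{3.3}$$

By (3.3), $g(z)+g(zd)+g(zd^2)=1$. With (3.2), this gives $g=1/3+O(\lambda)$ in this range.

The function $J$ is concave and piecewise affine with integer intercepts. By (3.3), multiplying $z$ by $d^{-3}$ raises the intercept by exactly one and multiplies the slope by $d^3$. So the corners in this range form a geometric progression of ratio $d^{-3}$. Continuity at a corner $z'$ shows that the slope on $[z'd^3,z']$ is $1/\{z'(1-d^3)\}$. Thus
$$g(z')=\frac13+\frac\lambda3+O(\lambda^2),\qquad g(z'd^2)=\frac13-\frac\lambda3+O(\lambda^2).\tag{3.4}$$

*The first two selections of x.* Now take $p=1$ and $0.1\le\beta\le0.13$. A schedule whose first two x's are at times $i<j$ has loss under $\nu$ at least
$$L_{ij}=j-1+v(2^{-i}+2^{i-2j})+z(d^i+d^{2j-i})+J(zd^{2j-i+3}).$$
For fixed $i$ and $j$, this bound is attained up to $o(\lambda)$. Indeed, the continuation that is optimal for $J$ starts with a run of y's whose length is at least a constant times $1/\lambda$. The atom at $1/2$ therefore adds only an exponentially small amount.

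By (3.2) and $d^S\ge1-\lambda S$,
$$L_{ij}\ge2z+J(z)-2+\phi(i,j)-O(\lambda j),$$
where
$$\phi(i,j)=\frac i3+\tau j+\frac{16}{21}(2^{-i}+2^{i-2j}),\qquad\tau=\frac13-2\beta.$$
For fixed $i$ and $j$, equality holds up to $O(\lambda)$.

The number $\tau$ stays in a compact subinterval of $(1/14,1/7)$. The function $\phi$ is convex in $j$, and
$$\phi(0,1)-\phi(0,2)=\tfrac17-\tau,\quad\phi(0,3)-\phi(0,2)=\tau-\tfrac1{28},\quad\phi(1,3)-\phi(1,2)=\tau-\tfrac1{14}.$$
For $i\ge2$ we have $\phi(i,j)\ge18/21+3\tau$, whereas $\phi(1,2)=17/21+2\tau$. Since $\phi\ge\tau j$, the error $O(\lambda j)$ does not affect these comparisons for small $\lambda$. The best pair is thus $(0,2)$ when beginning with x, and $(1,2)$ when beginning with y. It follows that
$$\begin{aligned}\Delta(\nu)&=g(zd^6)-\tfrac7{16}v-z(1-d)(1-d^3)+o(\lambda)\\&=g(zd^6)-\tfrac13+\lambda(\tfrac13-3\beta)+o(\lambda).\end{aligned}$$
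By (3.4), this is alternately above $\lambda/4$ and below $-\lambda/4$. As $\beta$ crosses $[0.1,0.13]$, it alternates at least $1/(6\lambda)$ times.

*The horizon.* To bound $J(z)$, keep $k$ patients at risk for $\lceil3/(\lambda k^2)\rceil$ periods, for $k=3,4,\dots$. This uses y only $O(1/\lambda)$ times. The selection that raises the bank from $k$ to $k+1$ loses $O(zk^{-3})$. So both least losses for $\nu$ are at most $C_0/\lambda$, for an absolute constant $C_0$.

Take $\lambda=2C_0/n$. Truncation to horizon $n$ does not increase losses, so the best truncated schedules contain at most $n/2$ y's. They have $S_n\ge n^2/8$, and extending them by x forever adds a loss exponentially small in $n$. The alternations therefore persist at horizon $n$.

*The prior.* By (F1), the atom at 1 may be moved to some $b\in(d,1)$. Take
$$\mu\ \propto\ \frac{\delta_b}{R(b)-R(d)}+\frac{v\,\delta_{1/2}}{R(d)-1}+H\delta_d,\qquad\kappa=R(d)+z/H.$$
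As $H\to\infty$, the measure (2.1) at $s=f=0$, suitably normalized, tends to $\delta_b-v\delta_{1/2}-z\delta_d$. Another application of (F1) completes the proof. □

### 3.2. Geometric Discounting

In Theorems 3.1 and 3.2 the discount sequence changes with the number of alternations. In the next theorem it is fixed. Let $\bar\alpha_p$ be as in Lemma 2.3(b), so that $\bar\alpha_1=0.95$.

**Theorem 3.3.** *Fix $p\ge1$, and let $A$ be geometric with $\bar\alpha_p\le\alpha<1$. For every $m$ there is a three-point prior such that $\Delta(\mu,p;\kappa;A)$ alternates at least $m$ times in $\kappa$.*

**Proof.** Use Section 2.4 with $c$ from Lemma 2.3(b). Fix primes $K\le k_1<\dots<k_{m+1}$. Let $M\to\infty$ subject to $k_i\mid M$ for odd $i$ and $k_i\mid M-1$ for even $i$.

By Lemma 2.4(b), each $J_k$ in (2.6) with $k<K$ equals $1/(1-\alpha)+O(\alpha^{M/k})$. Theorem 2.5 and Lemma 2.6 give
$$\Delta(\nu_\xi)=\beta_1+\beta_2z_*\xi+\eta\sum_{k\ge K}\{a_k(M-1)-a_k(M)\}(1-\xi B_k)^++O(\eta\alpha^{M/(K-1)}).$$
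The constants depend on $M$, with $\beta_1\to1-\alpha>0$ and $\beta_2\to-D(c)>0$.

At $\xi_i=1/B_{k_i+1}$, only the terms with $k\le k_i$ remain. For fixed $k$, a nonzero $a_k(M)$ or $a_k(M-1)$ has exact order $\alpha^{M/k}$. The term $k=k_i$ therefore dominates the other terms and the error, and it has sign $(-1)^i$. Fix $M$ so large that $\beta_1,\beta_2>0$ and
$$\Delta(\delta_b-z\delta_c)-\beta_1-\beta_2z,\qquad b=1-\eta,\tag{3.5}$$
has sign $(-1)^i$ at $z=z_*\xi_i$ for every $i$.

A third atom supplies the affine term in (3.5). If $\theta=0$, everyone at risk dies in period 0. After that history, y forever is already optimal for $\nu_\xi$ when $M$ is large: a first selection of x at time $t$ loses at least $\alpha^tz_*(1-c)^{p+1}$ and can save at most $\alpha^t\eta/(1-\alpha)$. Hence
$$\Delta(\nu_\xi-v\delta_0)=\Delta(\nu_\xi)-v\quad\text{for }v\ge0.\tag{3.6}$$

Take
$$\mu\ \propto\ \frac{\delta_b}{\beta_1R(b)}+\frac{\delta_c}{\beta_2R(c)}+\Big\{\frac1{R(c)}-\frac1{R(b)}\Big\}\delta_0.$$
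For $R(c)<\kappa<R(b)$, the measure $(R-\kappa)\mu$ is a positive multiple of
$$\delta_b-z\delta_c-(\beta_1+\beta_2z)\delta_0,\qquad z=\frac{\beta_1\{\kappa/R(c)-1\}}{\beta_2\{1-\kappa/R(b)\}}.$$
Here $z$ increases from $0$ to $\infty$ with $\kappa$. By (3.5) and (3.6), $\Delta$ alternates $m$ times. Finally, use (F1) to move the atom at 0 into $(0,c)$. □

**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, there are a three-point prior $\mu$, a number $\kappa$, and a real $s>0$ such that*
$$\Delta(\mu,p;\kappa;A)>0>\Delta((s,0)\mu,p;\kappa;A).$$

**Proof.** Take $c$ from Lemma 2.3(b) and $z\in(z_0,z_1)$ close to $z_0$. Put $h=-zD(c)$ and $\beta=(1-\alpha+h)/(p+1)$. For $c<d<1$, let
$$\nu=\Big\{1+\frac{\beta d^{p+1}B_p(d)}{1-d}\Big\}\delta_1-z\delta_c-\frac\beta{1-d}\,\delta_d.$$
Since $\alpha<1$, the series for $F_k$ extends to $\theta=1$. It gives $B_k(1)=1$ and $B_k'(1)=\alpha/(1-\alpha)^2$ for every $k$. Thus, as $d\uparrow1$, the function $e$ of Lemma 2.1 for the measure $\theta^s\nu$ tends to
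$$e_s(k,S)=1-zc^{S+s}B_k(c)+\beta(S+s-p-1).$$
The limit of (2.4) is
$$e_s(p,0)-\alpha e_s(p+1,p+1)=(1-\alpha)(1+\beta s)-(p+1)\beta+hc^s.\tag{3.7}$$
This vanishes at $s=0$. Its derivative there is $(1-\alpha)\beta-h\log(1/c)$, which is negative by (2.5).

It remains to verify (2.3). First, $e_0(p+1,p+1)=1-z/z_0<0$. Lemma 2.2 gives $e_0>0$ at the other reachable pairs with $S\ge p+1$. The only remaining pair is $(p,p)$, and there
$$e_0(p,p)\ge e_0(p,0)+\beta p=\alpha(1-z/z_0)+\beta p>0$$
when $z$ is close enough to $z_0$.

Replacing $B_k$ by 1 in the definition of $e(k,S)$ gives a lower bound that is independent of $k$ and increasing in $S$. Its limit as $d\uparrow1$ is positive for some fixed $S$, uniformly in $|s|\le1$. Only finitely many pairs have smaller $S$. So (2.3) holds for all small $|s|$ and all $d$ close to 1.

By (3.7), we can fix $\sigma>0$ and $d$ such that $\Delta(\theta^{-\sigma}\nu)>0>\Delta(\theta^\sigma\nu)$. Move the atom at 1 to some $b\in(d,1)$, using (F1). Choose $\kappa\in(R(d),R(b))$, and let $\mu$ be proportional to the positive measure $\theta^{-\sigma}\nu/(R-\kappa)$. The theorem holds with $s=2\sigma$. □

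## 4. Discussion

Under (1.1), an optimal initial selection is described by one threshold in any one of $s$, $f$ and $\kappa$. For nonincreasing discount sequences in general, no fixed number of thresholds suffices in any of the three variables, even when $\theta$ has only two possible values. Under geometric discounting with $\alpha\ge0.95$, the number needed in $\kappa$ cannot be bounded in terms of the discount factor, the bank size and the number of support points. Eick's geometric result for $p=0$ cannot be extended to any positive bank size without restricting $\alpha$ or the prior.

These results concern exact optimality. The priors are finely tuned and the alternations occur on short intervals, so the theorems do not imply that a threshold strategy loses much.

I have not obtained upper bounds matching Theorems 3.1 and 3.2. For geometric discounting, I have not settled the range $1/2<\alpha<0.95$, the existence of a threshold in $f$, or whether the decision regions are connected.
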